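# The Bias of the Convexly Constrained LiGME Model with the Nuclear Norm and Its Link to Hurwitz's Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convexly constrained LiGME (cLiGME) model of [Yata, Yamagishi, Yamada, 2021] improves a convex regularizer through a tunable operator $B$ and convex constraints, while the cost function stays convex. We determine how far these two tools can reduce the bias of the nuclear norm. The unknown is a $p\times q$ matrix of rank $r<p\le q$, with nonzero singular values in $[1,2]$, observed without noise. For $r\ge2$ and any non-injective measurement operator $A$, every convex model of this type has worst-case error at least $c\mu^2$, where $\mu\le1$ is the regularization parameter and $c=c(A,r)>0$. Under the null space property, the standard design of $B$ attains this order. Rank one is an exception. For $q\ge5$, the least number of measurements that allows zero bias equals, within a factor of five, the least size of a real sums-of-squares formula in the sense of Hurwitz.

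## I. Introduction

Low-rank recovery asks for an estimate of a matrix $X^\star\in\mathcal X:=\mathbb R^{p\times q}$ of rank $r$ from
$$y=AX^\star+\varepsilon,$$
where $A:\mathcal X\to\mathbb R^m$ is linear and $\varepsilon$ is noise. The usual estimator is least squares regularized by the nuclear norm $\Psi$. It is convex, but it shrinks large singular values.

Building on the minimax concave penalty [3] and its generalization [4], Abe, Yamagishi and Yamada [2] introduced the Linearly involved Generalized Moreau Enhanced (LiGME) model. It replaces $\Psi$ by
$$\Psi_B:=\Psi-f_B,\qquad f_B(X):=\min_{W\in\mathcal X}\Big[\Psi(W)+\tfrac12\|B(X-W)\|^2\Big],$$
where $B$ is a linear operator on $\mathcal X$. Yata, Yamagishi and Yamada [1] added convex constraints that express prior knowledge. If $C$ is the resulting closed convex feasible set, their cLiGME model for the nuclear norm is
$$\underset{X\in C}{\text{minimize}}\quad J(X):=\tfrac12\|y-AX\|^2+\mu\Psi_B(X).\tag{1}$$
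The cost $J$ is convex under the overall convexity condition
$$A^*A-\mu B^*B\succeq \mathrm O.\tag{2}$$

For $A=\mathrm{Id}$, one can take $B$ to be a multiple of $\mathrm{Id}$. Large singular values are then returned unchanged [6], and the normalized penalty approaches the rank [2, Example 2(c)]. If $A$ has a null space, this choice violates (2). Carlsson, Gerosa and Olsson [7] keep the penalty and give up convexity. Under restricted isometry and small-noise assumptions, their global minimizer is exactly the best rank-$r$ fit.

The LiGME approach keeps convexity and changes $B$. Designs of $B$ are given in [1], [2], [8], numerical gains for low-rank matrices in [2, Sec. 4.3], and error bounds for a group-sparse analogue in [9]. The bias lower bounds of Bellec [5] concern convex penalties. We know of no earlier lower bound for (1) that holds for all $B$ and $C$.

In this paper, we find the optimal order of the noiseless worst-case bias of (1) as $\mu\to0$, for rank $r<\min\{p,q\}$ and nonzero singular values in $[1,2]$.

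- Under the null space property, the optimal bias is either zero or of exact order $\mu^2$. For $r\ge2$, it is zero only if $A$ is injective (Theorem 1). The lower bound does not need the null space property.
- For $r=1$, zero bias requires a sums-of-squares formula. Specially designed operators achieve it on $n\times n$ matrices with $O(n^2/\log n)$ measurements, whereas generic operators need more than $n^2/\sqrt2$ (Theorem 2).
- Tight constraints do not restore the exactness proved in [7]. Under (2) and a rank condition on the null space of $A$, the same obstruction applies at almost every rank-$r$ matrix of any closed convex set (Theorem 3).

The lower bounds concern the nuclear norm applied directly to $X$, that is, $\mathfrak L=\mathrm{Id}$ in [1]. Their constants depend on $A$. Section IV works out an example, and the proofs are in the appendices.

## II. Preliminaries

Throughout, $1\le r<p\le q$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\sigma_1\ge\sigma_2\ge\cdots$ for singular values, and $\mathbb B:=\{Y\in\mathcal X\mid\sigma_1(Y)\le1\}$. The orthogonal projection onto a subspace $\mathcal L$ is $P_{\mathcal L}$, and $\dagger$ denotes the pseudoinverse.

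Let $\mathrm{St}(p,r)$ be the set of $p\times r$ matrices with orthonormal columns. For $r<p$ it is a connected analytic manifold. Hence a polynomial identity valid on a nonempty open subset is valid on all of it, and every such subset spans $\mathbb R^{p\times r}$. The set
$$\mathcal E_r:=\{UV^{\mathsf T}\mid U\in \mathrm{St}(p,r),\ V\in \mathrm{St}(q,r)\}$$
is a compact connected manifold.

For a rank-$r$ matrix with singular value decomposition $X=U\Sigma V^{\mathsf T}$, put $E:=UV^{\mathsf T}$. Let $T:=\{UM+M'V^{\mathsf T}\}$ be the tangent space at $X$ to the manifold of rank-$r$ matrices. We use three standard facts; see [14] for the first two.

**(F1)** $\partial\Psi(X)=\partial\Psi(E)=\{Y\in\mathbb B\mid\langle Y,E\rangle=r\}=E+(T^\perp\cap\mathbb B)$. Each element $Y$ satisfies $YV=U$ and $Y^{\mathsf T}U=V$.

**(F2)** Let $Y\in\mathbb B$ have exactly $k$ unit singular values, with singular vectors forming $\bar U,\bar V$. The normal cone of $\mathbb B$ at $Y$ is $\{N\mid Y\in\partial\Psi(N)\}=\{\bar US\bar V^{\mathsf T}\mid S\succeq \mathrm O\}$.

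**(F3)** By Fenchel duality,
$$\Psi_B(X)=\min_{Y\in\mathbb B\cap\operatorname{ran}B^*}\Big[\Psi(X)-\langle Y,X\rangle+\tfrac12\langle Y,(B^*B)^\dagger Y\rangle\Big].\tag{3}$$
A point $W$ attains $f_B(X)$ if and only if $B^*B(X-W)\in\partial\Psi(W)$. This matrix is then the unique minimizer $Y_X$ in (3), and it equals $\nabla f_B(X)$. Moreover,
$$f_B(X+\Delta)\le f_B(X)+\langle Y_X,\Delta\rangle+\tfrac12\|B\Delta\|^2 .$$
By (3), $\Psi_B$ is $2\sqrt p$-Lipschitz and $0\le\Psi_B\le\Psi$.

The operator $A$ has the *null space property* (NSP) if
$$\sum_{i\le r}\sigma_i(Z)<\sum_{i>r}\sigma_i(Z)\qquad\text{for all }Z\in\operatorname{null}A\setminus\{0\}.$$
The NSP is equivalent to the recovery of all matrices of rank at most $r$ by nuclear norm minimization [10]. Gaussian operators have it with high probability once $m$ is a sufficiently large multiple of $r(p+q)$ [11].

A linear map $F:\mathcal X\to\mathbb R^s$ is *normed* if $\|F(uv^{\mathsf T})\|=\|u\|\|v\|$ for all $u,v$. Such a map is the same as an identity
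$$(u_1^2+\dots+u_p^2)(v_1^2+\dots+v_q^2)=F_1^2+\dots+F_s^2$$
with real bilinear forms $F_i(u,v)$. Hurwitz's problem asks for the least possible $s$, which we denote by $h(p,q)$ [12]. The Hurwitz–Radon formulas give $h(n,n)=O(n^2/\log n)$. The bound $O(n^{1.62})$ in [13] uses complex coefficients and does not apply here.

## III. Optimal bias of the cLiGME model

### A. Worst-case bias

**Problem 1 (Optimal bias).** Let $\mathcal K_r$ be the set of rank-$r$ matrices whose nonzero singular values lie in $[1,2]$. Given $\mu>0$, call $(B,C)$ *admissible* if $C\supset\mathcal K_r$ is closed and convex and $J$ is convex on $C$. Define
$$b(\mu,B,C):=\sup\{\|\hat X-X\|\mid X\in\mathcal K_r,\ \hat X\text{ solves (1) for }y=AX\}.$$
Determine the order of $b^\star(\mu):=\inf b(\mu,B,C)$, where the infimum is over all admissible pairs.

Both $B$ and $C$ may depend on $A$, $r$ and $\mu$ in any way.

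**Remark 1 (Admissibility implies (2)).** We argue as in [2, Proposition 1]. The set $\mathcal K_r$ is symmetric and spans $\mathcal X$, so $0\in\operatorname{int}C$. For small $t>0$, (F3) gives $f_B(tZ)=\frac12t^2\|BZ\|^2$. Convexity of $t\mapsto J(tZ)$ then gives (2).

Solutions of (1) exist. Indeed, $AX$ is bounded on a sublevel set of $J$. So is $f_B(X)\le\frac12\|BX\|^2$, and therefore so is $\Psi(X)$.

The answer to Problem 1 depends on the following condition on $A$.

- $(\mathrm H_1)$: $\operatorname{null}A\subset\operatorname{null}F$ for some normed map $F$.
- $(\mathrm H_r)$ for $r\ge2$: $A$ is injective.

**Theorem 1 (The optimal bias is zero or quadratic).**

(a) If $(\mathrm H_r)$ fails, there is $c=c(A,r)>0$ such that $b^\star(\mu)\ge c\min\{\mu,1\}^2$ for all $\mu>0$.

(b) Let $A$ have the NSP and let $\theta\in(0,1)$. There is $c'=c'(A,r,\theta)$ such that $b(\mu,\sqrt{\theta/\mu}\,A,C)\le c'\mu^2$ for all $\mu>0$ and all closed convex $C\supset\mathcal K_r$.

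(c) Let $A$ have the NSP and satisfy $(\mathrm H_r)$. Take $F$ from $(\mathrm H_1)$ if $r=1$, and $F=\mathrm{Id}$ otherwise. Choose $\beta>0$ with $2\beta F^*F\preceq A^*A$. Then $b(\mu,\sqrt{\beta/\mu}\,F,C)=0$ for all $\mu\le\beta$ and all closed convex $C\supset\mathcal K_r$.

The choice $B^*B=(\theta/\mu)A^*A$ in (b) is the design of [1, Proposition 2] for $\mathfrak L=\mathrm{Id}$. Thus, for $r\ge2$ and a non-injective $A$ with the NSP, no other design and no constraint valid for $\mathcal K_r$ improves its order.

**Remark 2 (Contrast with sparse vectors).** For the $\ell_1$ norm under its null space property, the design in (b) has zero bias for small $\mu$ (see Appendix C). Sign patterns form a discrete set, whereas $\mathcal E_r$ is connected. A small bias forces $\Psi_B$ to be almost constant along $\mathcal E_r$, and this is the source of (a).

**Remark 3 (Multiple penalties).** Replace $\Psi_B$ by $\sum_i\mu_i\Psi_{B_i}$, where $\mu_i>0$ and $A^*A\succeq\mu\sum_i\mu_iB_i^*B_i$, as in [1, Proposition 3]. Zero bias on $\mathcal K_r$ still forces $(\mathrm H_r)$ (see Appendix B).

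### B. How many measurements allow zero bias

Let $m_r$ be the least $m$ such that $b(\mu,B,C)=0$ for some $A:\mathcal X\to\mathbb R^m$, some $\mu>0$ and some admissible $(B,C)$.

**Theorem 2 (Equivalence with Hurwitz's problem).**

(a) $m_r=pq$ for $r\ge2$.

(b) If $q\ge5$, then $h(p,q)\le m_1\le5h(p,q)$. In particular, $m_1=O(n^2/\log n)$ for $p=q=n$.

(c) If $m\le pq/\sqrt2$, then $(\mathrm H_1)$ fails for Lebesgue almost every $A:\mathcal X\to\mathbb R^m$.

### C. Arbitrarily tight constraints

Problem 1 requires $C\supset\mathcal K_r$. The next theorem allows any closed convex set, such as a small box around the target.

**Theorem 3 (Failure at almost every matrix).** Suppose that $(\mathrm H_r)$ fails and that $\operatorname{null}A$ contains no nonzero matrix of rank at most $2r+1$. Let $(B,\mu)$ satisfy (2), and let $C$ be closed and convex. For almost every rank-$r$ matrix $X\in C$, there are arbitrarily small $\varepsilon$ such that, for $y=AX+\varepsilon$:

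- $X$ is the unique minimizer of $\|y-AZ\|$ over $\operatorname{rank}Z\le r$;
- $X$ does not solve (1).

Here "almost every" refers to volume on the manifold of rank-$r$ matrices. The theorem says nothing about a constraint that meets this manifold only in a null set, such as symmetry.

### D. Convexity alone is not the obstruction

The lower bounds come from the quadratic term in $f_B$. Non-quadratic smoothing was proposed for sparse regularizers in [15]. With a general smooth subtrahend, the NSP suffices for zero bias.

**Proposition 1 (An unbiased convex model outside (1)).** Let $A$ have the NSP. There is a convex $\varphi:\mathbb R^m\to\mathbb R$ with Lipschitz gradient such that, for all small $\mu>0$, the function
$$Z\mapsto\tfrac12\|y-AZ\|^2+\mu\big(\Psi(Z)-\varphi(AZ)\big)$$
is convex and has the unique minimizer $X$ whenever $y=AX$ with $X\in\mathcal K_r$.

This is an existence statement. We do not claim that $\varphi$ is efficiently computable.

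## IV. An example with one missing measurement

Let $p=q=n$ and $AX:=X-\frac1n(\operatorname{tr}X)\mathrm I_n$, so that only the trace is unobserved. The NSP holds exactly when $n>2r$.

For $2\le r<n/2$, Theorem 1 shows that $b^\star(\mu)$ has exact order $\mu^2$. Losing one of the $n^2$ measurements already rules out zero bias.

For $r=1$ and $n\ge3$, define
$$MX:=X+\frac{X^{\mathsf T}-(\operatorname{tr}X)\mathrm I_n}{n-1}.$$
This self-adjoint operator has eigenvalue $0$ on $\mathrm I_n$, eigenvalue $\frac{n-2}{n-1}$ on skew-symmetric matrices, and eigenvalue $\frac n{n-1}$ on traceless symmetric matrices. It satisfies $\langle uv^{\mathsf T},M(uv^{\mathsf T})\rangle=\|u\|^2\|v\|^2$, so $M^{1/2}$ is normed. By Theorem 1(c), the design
$$B^*B=\frac{n-1}{2n\mu}M$$
has zero bias for $\mu\le\frac{n-1}{2n}$.

## V. Conclusion

Under the null space property, we determined the optimal order of the noiseless bias of the nuclear norm cLiGME model over all designs and all constraints valid for the signal class. For $2\le r<p$ and non-injective measurements the order is $\mu^2$, and the existing design attains it. For rank one and $q\ge5$, finding the least number of measurements for zero bias is Hurwitz's problem up to a factor of five. It remains open whether the model of Proposition 1 can be made efficiently computable.

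## Appendix A: A rigidity theorem

**Lemma 1.** Let a subspace $\mathcal L\subset\mathcal X$ meet $\partial\Psi(E)$ for every $E\in\mathcal E_r$.

(a) Every nonzero $Z\in\mathcal L^\perp$ has rank at least $2r$. If its rank is $2r$, its nonzero singular values are equal.

(b) There is a constant $L$ with the following property for every subspace $\mathcal L'$ with $P_{\mathcal L'}$ sufficiently close to $P_{\mathcal L}$. Each $Y\in\mathcal L'\cap\mathbb B$ is within distance $L(1-\sigma_r(Y))$ of some $Y'\in\mathcal L'\cap\mathbb B$ with $\sigma_r(Y')=1$.

*Proof.* (a) Form $E$ from the leading $r$ singular pairs of $Z$, and take $Y\in\mathcal L\cap\partial\Psi(E)$. By (F1),
$$0=\langle Y,Z\rangle\ge\sum_{i\le r}\sigma_i(Z)-\sum_{i>r}\sigma_i(Z).$$
Both claims follow.

(b) By (a) and compactness, there is $\gamma>0$ such that $\|P_{\mathcal L'}Z\|\ge\gamma\|Z\|$ for all $Z$ of rank less than $2r$ and all $\mathcal L'$ near $\mathcal L$.

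Suppose that $Y$ has exactly $i<r$ unit singular values. Let $E_i$ be the corresponding part of $Y$ and $T_i$ its tangent space, with $E_0=0$ and $T_0=\{0\}$. Let $(u,v)$ be the next singular pair. All matrices in $\mathcal T:=T_i\oplus\mathbb Ruv^{\mathsf T}$ have rank at most $2i+1<2r$. Passing to the adjoint of $P_{\mathcal L'}|_{\mathcal T}$, we find $\Delta\in\mathcal L'$ with $P_{\mathcal T}\Delta=uv^{\mathsf T}$ and $\|\Delta\|\le1/\gamma$.

The matrix $Y-E_i+s\Delta$ lies in $T_i^\perp$. Its largest singular value is less than $1$ at $s=0$, and is at least $\sigma_{i+1}(Y)+s$. It therefore equals $1$ for some $0<s\le1-\sigma_r(Y)$. For this $s$, the matrix $Y+s\Delta\in\mathcal L'\cap\mathbb B$ has more than $i$ unit singular values.

This step has length at most $(1-\sigma_r(Y))/\gamma$, and it multiplies $1-\sigma_r$ by at most $1+1/\gamma$. At most $r$ steps are needed. ∎

**Lemma 2.** Let $\mathcal U\subset \mathrm{St}(p,r)$ and $\mathcal V\subset \mathrm{St}(q,r)$ be nonempty and open. For each $(U,V)\in\mathcal U\times\mathcal V$, let $Y(U,V)\in\partial\Psi(UV^{\mathsf T})$ and $0\ne H(U,V)\in U\mathbb R^{r\times r}V^{\mathsf T}$. Suppose that always
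$$\langle H(U,V),Y(U',V')\rangle=\langle Y(U,V),H(U',V')\rangle.\tag{4}$$
Then $H(U,V)=U\Gamma V^{\mathsf T}$ for a fixed matrix $\Gamma$. If $r\ge2$, then also $Y(U,V)=UV^{\mathsf T}$.

*Proof.* For $V'=V$, (4) and (F1) give
$$\langle H(U,V)V,U'\rangle=\langle U,H(U',V)V\rangle.$$
Since $\mathcal U$ spans $\mathbb R^{p\times r}$, the map $U\mapsto H(U,V)=H(U,V)VV^{\mathsf T}$ is the restriction of a linear map. The same holds in $V$. Expanding in bases taken from $\mathcal U$ and $\mathcal V$, we extend $H$ to a bilinear map. Write it as $\sum_{i,j}H_{ij}(u_i,v_j)$, where $u_i,v_j$ are the columns of $U,V$.

The identity $H=UU^{\mathsf T}HVV^{\mathsf T}$ extends to all of $\mathrm{St}(p,r)\times \mathrm{St}(q,r)$. Changing the signs of the columns shows that it holds for each term $H_{ij}(u_i,v_j)$ separately. Since $r<p\le q$, varying the other columns gives $H_{ij}(u,v)\in\mathbb Ruv^{\mathsf T}$.

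Thus every element of $\mathcal E_1$ is an eigenvector of the linear map induced by $H_{ij}$. The eigenvalue is constant because $\mathcal E_1$ is connected. Hence $H=U\Gamma V^{\mathsf T}$, with $\Gamma\ne0$.

The values of $H$ on $\mathcal U\times\mathcal V$ therefore span $\mathcal X$. By (4), $Y$ also extends to a bilinear map $\sum_{i,j}Y_{ij}(u_i,v_j)$, and $Y(U,V)v_l=u_l$ holds for all orthonormal frames. Changing signs again gives
$$Y_{ij}(u_i,v_j)v_l=\begin{cases}u_l&(i=j=l),\\0&(\text{otherwise}).\end{cases}$$
If $r\ge2$, any unit vector orthogonal to $v_j$ can serve as $v_l$ with $l\ne j$. Hence $Y_{ij}(u,v)=\delta_{ij}uv^{\mathsf T}$. ∎

**Proposition 2 (Rigidity).** Let $Q$ be a positive semidefinite quadratic form on a subspace $\mathcal L\subset\mathcal X$, and suppose that
$$\min\{Q(Y)\mid Y\in\mathcal L\cap\partial\Psi(E)\}=1\qquad\text{for every }E\in\mathcal E_r.\tag{5}$$
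If $r=1$, then $\mathcal L^\perp$ is the null space of a normed map. If $r\ge2$, then $\mathcal L=\mathcal X$.

*Proof.* Let $r=1$. Every $Y\in\mathcal L$ with $\sigma_1(Y)=1$ lies in some $\partial\Psi(E)$, so $Q\ge\sigma_1^2$ on $\mathcal L$. Regard $Q$ as a positive definite operator on $\mathcal L$ and put $F:=Q^{-1/2}P_{\mathcal L}$. For $E\in\mathcal E_1$,
$$\|FE\|=\max\{\langle Y,E\rangle\mid Y\in\mathcal L,\ Q(Y)\le1\}.$$
This is at most $1$ since $Q\ge\sigma_1^2$, and at least $1$ by (5). So $F$ is normed.

Now let $r\ge2$, and write $Q(\cdot,\cdot)$ for the bilinear form of $Q$. Call $Y\in\mathcal L\cap\mathbb B$ a *contact point* if $\sigma_r(Y)=Q(Y)=1$.

*Step 1: multipliers.* For $Y\in\mathbb B$ and $E\in\mathcal E_r$, von Neumann's trace inequality gives $r-\langle Y,E\rangle\ge1-\sigma_r(Y)$. The form $Q$ is Lipschitz on $\mathcal L\cap\mathbb B$. By Lemma 1(b) and (5), there is $t>0$ with
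$$Q(Y)+2t(r-\langle Y,E\rangle)\ge1\qquad(Y\in\mathcal L\cap\mathbb B,\ E\in\mathcal E_r).$$
A contact point $Y\in\partial\Psi(E)$ attains equality, so it minimizes the left side. Since $0\in\mathcal L\cap\operatorname{int}\mathbb B$, there is $N$ in the normal cone of $\mathbb B$ at $Y$ with
$$Q(Y,\cdot)=\langle tE-N,\cdot\rangle\quad\text{on }\mathcal L.\tag{6}$$

Steps 2 and 3 show that every contact point has exactly $r$ unit singular values. Suppose instead that a contact point $Y$ has $k>r$.

*Step 2: an extreme ray with a small null space.* This step adapts the extreme point argument behind rank bounds in semidefinite programming [16]. Identify a symmetric $k\times k$ matrix $S$ with $\bar US\bar V^{\mathsf T}$, as in (F2). Within this space, let $\mathcal N$ be the intersection with $\mathcal L^\perp$, and let $\mathcal D$ be the orthogonal complement of $\mathcal N$. Since $\operatorname{tr}S=\langle Y,S\rangle$, we have $\mathrm I_k\in\mathcal D$.

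Each orthogonal projector $\Pi$ of rank $r$ lies in $\mathcal E_r$ and satisfies $Y\in\partial\Psi(\Pi)$. So (6) holds with $t\Pi-N_\Pi$ for some $N_\Pi\succeq \mathrm O$. Any two of these matrices differ by an element of $\mathcal N$. Therefore
$$\ell(D):=\langle t\Pi-N_\Pi,D\rangle\qquad(D\in\mathcal D)$$
does not depend on $\Pi$. Also $\ell(\mathrm I_k)=Q(Y)=1$.

It follows that $\ell(D)>0$ for some $D$ spanning an extreme ray of the closed pointed cone $\{D\in\mathcal D\mid D\succeq \mathrm O\}$. Put $K:=\operatorname{null}D$, $G:=\operatorname{ran}D$ and $j:=\dim K$. If $j\ge r$, choosing $\operatorname{ran}\Pi\subset K$ would give $\ell(D)\le0$. Hence $j\le r-1$ and $\dim G\ge2$.

If $D'\in\mathcal D$ is supported on $G$, then $D\pm sD'\succeq \mathrm O$ for small $s$, and extremality gives $D'\in\mathbb RD$. By duality, the compression $Z\mapsto P_GZP_G$ maps $\mathcal N$ onto
$$\mathcal R:=\{R\text{ symmetric and supported on }G\mid\langle R,D\rangle=0\}.$$
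We have $\operatorname{rank}Z\le2j+\operatorname{rank}(P_GZP_G)$. By Lemma 1(a), the compression is thus injective on $\mathcal N$. Write $R\mapsto Z(R)$ for its linear inverse.

*Step 3: a contradiction.* For nonzero orthogonal $x,z\in G$, the matrix
$$R(x,z):=D^{-1/2}(xz^{\mathsf T}+zx^{\mathsf T})D^{-1/2}$$
lies in $\mathcal R$ and has rank two. Here inverses are taken on $G$. Put $R:=R(x,z)$ and $Z:=Z(R)$.

By Lemma 1(a), $2r\le\operatorname{rank}Z\le2j+2\le2r$. Hence $j=r-1\ge1$, $\operatorname{rank}Z=2j+2$, and $Z^2=\lambda^2P_{\operatorname{ran}Z}$ for some $\lambda>0$. Let $G_0:=G\cap\operatorname{null}R$. We count dimensions twice.

- We have $\operatorname{ran}Z\subset K+\operatorname{ran}R+ZK$, and the right side has dimension at most $2j+2$. So equality holds, and $\operatorname{null}Z\subset G_0$.
- We have $ZG_0\subset K$, and $G_0$ has codimension $j+2$ in $\mathbb R^k$. So $ZG_0=K$.

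Fix $x_0\in K\setminus\{0\}$, independently of $x$ and $z$. By these two facts, $x_0=Zx_1$ for some $x_1\in G_0$ orthogonal to $\operatorname{null}Z$. Then $Zx_0=\lambda^2x_1$ is a nonzero vector of $G_0$. Consequently,
$$g(x,z):=D^{-1/2}Z(R(x,z))x_0\in G$$
is nonzero and orthogonal to both $x$ and $z$.

For nonzero pairwise orthogonal $x,z,w\in G$, put $\omega(x,z,w):=\langle g(x,z),w\rangle$. It is symmetric in its first two arguments. Expanding $\langle g(x,z+w),z+w\rangle=0$ shows that it is antisymmetric in its last two. Applying these two swaps alternately, three times each, gives $\omega=-\omega$. But $\omega(x,z,g(x,z))>0$, a contradiction.

*Step 4: conclusion.* For each $(U,V)$, choose a contact point $Y(U,V)\in\partial\Psi(UV^{\mathsf T})$ and put $H(U,V):=tUV^{\mathsf T}-N$ as in (6). The contact point has exactly $r$ unit singular values, so $H(U,V)\in U\mathbb R^{r\times r}V^{\mathsf T}$ by (F2). By (6),
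$$\langle H(U,V),Y(U',V')\rangle=Q(Y(U,V),Y(U',V')).$$
Hence $H\ne0$ and (4) holds. Lemma 2 gives $\mathcal E_r\subset\mathcal L$, so $\mathcal L=\mathcal X$. ∎

## Appendix B: Proof of Theorem 1(a) and Remark 3

*Step 1: a small bias makes the penalty almost constant.* Fix an admissible pair with bias $b$. Put $a:=\|A\|_{\rm op}$, $\nu:=\min\{\mu,1\}$, and
$$\mathcal P:=\{sE\mid s\in[1,2],\ E\in\mathcal E_r\}\subset\mathcal K_r.$$
For $X\in\mathcal P$, let $v(X)$ be the optimal value of (1) for $y=AX$, and let $\hat X$ be a solution. Using $\hat X$ as a trial point for the data $AX'$ gives
$$v(X')\le v(X)+a^2b\|X'-X\|+\tfrac12a^2\|X'-X\|^2 .$$
Any two points of $\mathcal P$ are joined by a path in $\mathcal P$ of length at most some constant $L_0$. Subdividing the path gives $|v(X')-v(X)|\le a^2L_0b$. Moreover,
$$\mu\Psi_B(X)\ge v(X)\ge\mu\Psi_B(\hat X)\ge\mu\Psi_B(X)-2\sqrt p\,\mu b.$$
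Therefore
$$\max_{\mathcal P}\Psi_B-\min_{\mathcal P}\Psi_B\le(a^2L_0+2\sqrt p)\,b/\nu.\tag{7}$$

Next take $W=(1-s)E$ in $f_B(E)$, with $s=\nu/(1+a^2)$. By (2),
$$r\ge\Psi_B(E)\ge rs-\frac{rs^2a^2}{2\mu}\ge\frac{r\nu}{2(1+a^2)}.\tag{8}$$

*Step 2: passing to a limit.* Suppose that admissible triples $(\mu_j,B_j,C_j)$ have $b_j/\nu_j^2\to0$. We prove $(\mathrm H_r)$. Fix $E_0\in\mathcal E_r$ and put
$$c_j:=\Psi_{B_j}(E_0),\qquad\mathcal L_j:=\operatorname{ran}B_j^*,\qquad Q_j(Y):=\frac{\langle Y,(B_j^*B_j)^\dagger Y\rangle}{2c_j}.$$
By (2), $\mathcal L_j\subset\operatorname{ran}A^*$. By (3), (7) and (8),
$$\min_{Y\in\mathcal L_j\cap\mathbb B}\Big[\frac s{c_j}\big(r-\langle Y,E\rangle\big)+Q_j(Y)\Big]\longrightarrow1\tag{9}$$
uniformly in $s\in[1,2]$ and $E\in\mathcal E_r$.

Pass to a subsequence along which $\dim\mathcal L_j$ is constant, orthonormal eigenbases of $Q_j$ on $\mathcal L_j$ converge, and the eigenvalues converge in $[0,\infty]$. Let $\mathcal L_j'$ be spanned by the eigenvectors whose eigenvalues have finite limits. Then $\mathcal L_j'$ converges to a subspace $\mathcal L\subset\operatorname{ran}A^*$, and $Q_j|_{\mathcal L'_j}$ converges to a positive semidefinite form $Q$ on $\mathcal L$. We verify (5).

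Fix $E$, and let $Y_j$ attain the minimum in (9) for $s=2$. Using $Y_j$ as a trial point for $s=1$ shows that $(r-\langle Y_j,E\rangle)/c_j\to0$. Since $c_j\le r$, any limit point $Y$ lies in $\partial\Psi(E)$. Since $Q_j(Y_j)\le1+o(1)$, it also satisfies $Y\in\mathcal L$ and $Q(Y)\le1$. In particular, Lemma 1 applies to $\mathcal L$.

Conversely, let $Y\in\mathcal L\cap\partial\Psi(E)$. Projecting onto $\mathcal L'_j$ and rescaling gives points of $\mathcal L'_j\cap\mathbb B$ that converge to $Y$. Lemma 1(b) then gives $E_j\in\mathcal E_r$ and $Y_j'\in\mathcal L_j'\cap\partial\Psi(E_j)$ with $Y_j'\to Y$. By the uniformity in (9), $Q(Y)=\lim Q_j(Y_j')\ge1$.

Thus (5) holds. Since $\operatorname{null}A\subset\mathcal L^\perp$, Proposition 2 gives $(\mathrm H_r)$. ∎

*Proof of Remark 3.* With zero bias, the proof of (7) shows that $\sum_i\mu_i\Psi_{B_i}$ is constant on $\mathcal P$. By (3), each $\Psi_{B_i}(sE)$ is nondecreasing in $s$, so each is constant for $s\in[1,2]$. Comparing $s=1$ and $s=2$ as above gives $\nabla f_{B_1}(2E)\in\partial\Psi(E)$. Every $Y\in\partial\Psi(E)$ is normal to $\mathcal E_r$ at $E$, because $E$ maximizes $\langle Y,\cdot\rangle$ there. Hence $\Psi_{B_1}$ is constant on $\mathcal P$, and Step 2 applies with $B_j\equiv B_1$. ∎

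## Appendix C: Proof of Theorem 1(b), (c) and Proposition 1

The function $\rho(Z):=\sum_{i>r}\sigma_i(Z)-\sum_{i\le r}\sigma_i(Z)$ is Lipschitz and positively homogeneous. By the NSP, it is positive on $\operatorname{null}A\setminus\{0\}$. Mirsky's inequality [17] states that $\Psi(X+Z)\ge\sum_i|\sigma_i(X)-\sigma_i(Z)|$. Hence there are $\eta,\kappa>0$ with
$$\Psi(X+Z)-\Psi(X)\ge\rho(Z)\ge\eta\|Z\|-\kappa\|AZ\|\qquad(X\in\mathcal K_r,\ Z\in\mathcal X).\tag{10}$$
Taking directional derivatives and comparing support functions gives
$$\{Z\mid\|Z\|\le\eta\}\subset\partial\Psi(X)+\operatorname{ran}A^*.\tag{11}$$

Suppose that $\mu B^*B\preceq\theta A^*A$ with $\theta<1$. Let $X\in\mathcal K_r$, let $X+\Delta$ solve (1) for $y=AX$, and put $Y:=Y_X\in\operatorname{ran}A^*$. From $J(X+\Delta)\le J(X)$ and (F3),
$$\tfrac{1-\theta}2\|A\Delta\|^2+\mu\big(\Psi(X+\Delta)-\Psi(X)\big)\le\mu\langle Y,\Delta\rangle.\tag{12}$$

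Below, implied constants depend only on $A,r,\theta$. For any $Y'\in\partial\Psi(X)\cap\operatorname{ran}A^*$, (12) gives
$$\tfrac{1-\theta}2\|A\Delta\|^2\le\mu\langle Y-Y',\Delta\rangle=O(\mu\|Y-Y'\|\|A\Delta\|).$$
By (10) and (12), we also have $\eta\|\Delta\|\le\kappa\|A\Delta\|+\langle Y,\Delta\rangle=O(\|A\Delta\|)$. Thus
$$\|\Delta\|=O(\mu\|Y-Y'\|).\tag{13}$$

*Proof of (b).* Put $Y_1:=E+P_{T^\perp}Y\in\partial\Psi(X)$ and $d:=\|Y-Y_1\|$. If $d=0$, take $Y'=Y$. Otherwise we use Robinson's convex combination argument [18]. By (11), write $\frac\eta d(Y-Y_1)=Y_2-Z$ with $Y_2\in\partial\Psi(X)$ and $Z\in\operatorname{ran}A^*$. Then
$$Y':=\frac{\eta Y_1+dY_2}{\eta+d}=\frac{\eta Y+dZ}{\eta+d}$$
lies in $\partial\Psi(X)\cap\operatorname{ran}A^*$, and $\|Y-Y'\|=O(d)$.

Let $(u_i,v_i)$ be the singular pairs of $X$. Since $Y\in\mathbb B$ and $\sigma_r(X)\ge1$,
$$d^2\le\sum_{i\le r}\big(\|Yv_i-u_i\|^2+\|Y^{\mathsf T}u_i-v_i\|^2\big)\le4\sum_{i\le r}(1-u_i^{\mathsf T}Yv_i)\le4\big(\Psi(X)-\langle Y,X\rangle\big).$$
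Here $(B^*B)^\dagger=\frac\mu\theta(A^*A)^\dagger$. Comparing $Y$ with $Y'$ in (3) therefore gives $\Psi(X)-\langle Y,X\rangle=O(\mu d)$. So $d=O(\mu)$, and (13) proves (b). ∎

For the $\ell_1$ norm, the same proof applies with $E$ the sign vector and $T$ the coordinate subspace of the support. In that case $d\le\Psi(X)-\langle Y,X\rangle=O(\mu d)$, so $d=0$ for small $\mu$. This proves the claim in Remark 2.

*Proof of (c).* We have $F^*FE\in\partial\Psi(E)$. For $F=\mathrm{Id}$ this is clear. For $r=1$ it follows from $\langle FE,FE'\rangle\le1$ for all $E'\in\mathcal E_1$, with equality at $E'=E$.

Put $W:=X-\frac\mu\beta E$. Since $\mu\le\beta$, we have $B^*B(X-W)=F^*FE\in\partial\Psi(W)$. By (F3), $Y=F^*FE\in\partial\Psi(X)$. Now (13), with $Y'=Y$ and $\theta=\frac12$, gives $\Delta=0$. ∎

*Proof of Proposition 1.* We use the following theorem of Azagra and Mudarra [19]. Suppose that values $\varphi(z)$ and vectors $g(z)$ are given on a subset of $\mathbb R^m$ and that, for some $c>0$ and all $z,z'$ in the subset,
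$$\varphi(z)-\varphi(z')-\langle g(z'),z-z'\rangle\ge c\|g(z)-g(z')\|^2.$$
Then $\varphi$ extends to a convex function on $\mathbb R^m$ whose gradient is Lipschitz and extends $g$.

By (11), for each $E\in\mathcal E_r$ the map $P_TA^*$ is onto $T$, and $\operatorname{ran}A^*$ meets the relative interior of $\partial\Psi(E)$. Hence the conditions
$$P_TA^*w=E,\qquad\sigma_1(P_{T^\perp}A^*w)<1$$
have local solutions $w$ that are smooth in $E$. The conditions are convex in $w$, so a partition of unity gives a global smooth solution $w(E)$. By compactness, $w$ is Lipschitz and $A^*w(E)\in\alpha E+(1-\alpha)\mathbb B$ for a fixed $\alpha\in(0,1)$.

The NSP makes $A$ injective on $\mathcal K_r$. Set $\varphi(AX):=\Psi(X)$ and $g(AX):=w(E)$ for $X\in\mathcal K_r$. The left side of the extension condition is
$$\Psi(X)-\langle A^*w(E'),X\rangle\ge r-\langle A^*w(E'),E\rangle\ge\alpha\big(r-\langle E',E\rangle\big)=\tfrac\alpha2\|E-E'\|^2 .$$
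Since $w$ is Lipschitz, the condition holds.

Let $\nabla\varphi$ be $L_1$-Lipschitz and let $\mu\le1/(2L_1)$. The cost is then convex, and (12) holds with $\theta=\frac12$ and $Y=A^*w(E)\in\partial\Psi(X)$ whenever $X+\Delta$ has cost at most that of $X$. By (13), $\Delta=0$. ∎

## Appendix D: Proof of Theorem 2

Part (a) and the lower bound in (b) follow from Theorem 1(a), (c), since $(\mathrm H_1)$ implies $\operatorname{rank}A\ge\operatorname{rank}F\ge h(p,q)$.

*Upper bound in (b).* Let $F:\mathcal X\to\mathbb R^{h(p,q)}$ be normed. The group $\mathcal G:=O(p)\times O(q)$ acts transitively on $\Omega:=\mathrm{St}(p,2)\times \mathrm{St}(q,2)$, which has dimension $2p+2q-6$. Let $\mathcal Z\subset\Omega$ be defined by $F(u_1v_1^{\mathsf T}+u_2v_2^{\mathsf T})=0$.

On $\mathcal Z$, the vector $v_2$ is determined by $(u_1,u_2,v_1)$, because $v\mapsto F(u_2v^{\mathsf T})$ is injective. So $\mathcal Z$ has codimension at least $q-2$. The semialgebraic set
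$$\{(g_1,\dots,g_5,\xi)\in\mathcal G^5\times\Omega\mid g_i\xi\in\mathcal Z\text{ for all }i\}$$
therefore has dimension at most $5\dim\mathcal G-5(q-2)+(4q-6)$. For $q\ge5$ this is less than $\dim\mathcal G^5$.

Choose $g_i=(O_i,O_i')$, $i=1,\dots,5$, outside its projection to $\mathcal G^5$, and define
$$AX:=5^{-1/2}\big(F(O_iXO_i'^{\mathsf T})\big)_{i=1}^5 .$$
This operator is normed, so $(\mathrm H_1)$ holds. Its null space contains no matrix $u_1v_1^{\mathsf T}+u_2v_2^{\mathsf T}$ formed from a point of $\Omega$.

To verify the NSP, let $Z=\sum_i\sigma_iu_iv_i^{\mathsf T}\ne0$ lie in $\operatorname{null}A$. The vectors $a_i:=A(u_iv_i^{\mathsf T})$ have unit length and satisfy $\sigma_1a_1=-\sum_{i\ge2}\sigma_ia_i$. Hence $\sigma_2>0$ and $\sigma_1\le\sum_{i\ge2}\sigma_i$. Equality would force $a_2=-a_1$, which we have excluded. Theorem 1(c) now applies.

*Proof of (c).* Let $\mathcal S(A)$ be the span of the $m(m+1)/2$ pairwise products of the bilinear forms $(A(uv^{\mathsf T}))_i$. Under $(\mathrm H_1)$, $F$ factors through $A$, so $\|u\|^2\|v\|^2\in\mathcal S(A)$.

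This membership says that two matrices with entries polynomial in $A$ have equal rank. Each of them attains its maximal rank almost everywhere. So, if $(\mathrm H_1)$ holds on a non-null set, the membership holds for almost every $A$.

A change of variables then gives $\|Ru\|^2\|R'v\|^2\in\mathcal S(A)$ almost everywhere, for any fixed invertible $R,R'$. Finitely many such forms span all biquadratic forms. Hence
$$\frac{m(m+1)}2\ge\frac{p(p+1)q(q+1)}4,$$
which is false for $m\le pq/\sqrt2$. ∎

## Appendix E: Proof of Theorem 3

*Step 1: almost every rank-$r$ matrix in $C$ is an interior point of $C$.* Let $X\in C\setminus\operatorname{int}C$ have rank $r$. Choose $N\ne0$ with $\langle N,Z-X\rangle\le0$ for all $Z\in C$. In singular bases of $X$, the nearby rank-$r$ matrices are
$$Z=\begin{bmatrix}S&S_1\\S_2&S_2S^{-1}S_1\end{bmatrix},\qquad(S,S_1,S_2)\text{ near }(\Sigma,0,0).$$
If $P_TN\ne0$, then $\langle N,Z-X\rangle$ has a nonzero linear part in these coordinates. Otherwise its leading part is the nonzero indefinite quadratic form $\langle N_{22},S_2\Sigma^{-1}S_1\rangle$, where $N_{22}$ is the lower right block of $N$.

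In both cases $\langle N,Z-X\rangle$ is positive on a set of positive density at $X$. So $X$ is not a density point of the rank-$r$ matrices in $C$. The claim follows from Lebesgue's density theorem.

*Step 2: an exceptional null set.* Let $\mathcal O$ be the set of rank-$r$ matrices $X$ with $Y_X\in\partial\Psi(X)$ and $\sigma_{r+1}(Y_X)<1$. It is semialgebraic. If it is not null, it has nonempty interior in the rank-$r$ manifold. It then contains $X=U\Sigma V^{\mathsf T}$ for a fixed $\Sigma$ and all $(U,V)$ in a product of nonempty open sets.

For such $X$, put $H:=X-W$, where $W$ attains $f_B(X)$. By (F2) and (F3), $H\in U\mathbb R^{r\times r}V^{\mathsf T}$ and $Y_X=B^*BH$. Hence $H\neq0$, (4) holds, and Lemma 2 applies.

- If $r\ge2$, then $\operatorname{ran}B^*$ contains the matrices $UV^{\mathsf T}$, which span $\mathcal X$. So $B$ is injective.
- If $r=1$, then $H=\Gamma uv^{\mathsf T}$ and $\|BH\|^2=\langle H,Y_X\rangle=\Gamma\ne0$. So $\Gamma\|B(uv^{\mathsf T})\|^2=1$ on an open set of unit pairs, hence for all of them. Thus $\sqrt\Gamma B$ is normed.

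By (2), $\operatorname{null}A\subset\operatorname{null}B$. Either case therefore gives $(\mathrm H_r)$, contrary to the assumption. So $\mathcal O$ is null.

*Step 3: the choice of noise.* Let $X\in\operatorname{int}C\setminus\mathcal O$ have rank $r$, and let $\varepsilon\perp A(T)$. For $\operatorname{rank}Z\le r$ and $\Delta:=Z-X$,
$$\|y-AZ\|^2-\|y-AX\|^2=\|A\Delta\|^2-2\langle A^*\varepsilon,P_{T^\perp}\Delta\rangle.$$
The rank condition gives $\|A\Delta\|\ge\gamma\|\Delta\|$ for some $\gamma>0$. Also $\|P_{T^\perp}\Delta\|=O(\|\Delta\|^2)$, by smoothness of the manifold near $X$ and trivially away from $X$. So $X$ is the unique best fit when $\varepsilon$ is small.

If $X$ solves (1), then $Y_X+A^*\varepsilon/\mu\in\partial\Psi(X)$, since $X\in\operatorname{int}C$. If $Y_X\notin\partial\Psi(X)$, this fails for all small $\varepsilon$.

Otherwise, since $X\notin\mathcal O$, the matrix $Y_X$ has a further unit singular pair $(u,v)$ with $uv^{\mathsf T}\in T^\perp$. The rank condition gives $A(uv^{\mathsf T})\notin A(T)$. Let $\varepsilon$ be any small positive multiple of the component of $A(uv^{\mathsf T})$ orthogonal to $A(T)$. Then $\langle Y_X+A^*\varepsilon/\mu,uv^{\mathsf T}\rangle>1$, so $X$ does not solve (1). ∎

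## References

[1] W. Yata, M. Yamagishi, and I. Yamada, "A convexly constrained LiGME model and its proximal splitting algorithm," arXiv:2105.02994, 2021.

[2] J. Abe, M. Yamagishi, and I. Yamada, "Linearly involved generalized Moreau enhanced models and their proximal splitting algorithm under overall convexity condition," *Inverse Problems*, vol. 36, 2020.

[3] C.-H. Zhang, "Nearly unbiased variable selection under minimax concave penalty," *Ann. Statist.*, vol. 38, 2010.

[4] I. Selesnick, "Sparse regularization via convex analysis," *IEEE Trans. Signal Process.*, vol. 65, 2017.

[5] P. C. Bellec, "The noise barrier and the large signal bias of the Lasso and other convex estimators," arXiv:1804.01230.

[6] A. Parekh and I. Selesnick, "Enhanced low-rank matrix approximation," *IEEE Signal Process. Lett.*, vol. 23, 2016.

[7] M. Carlsson, D. Gerosa, and C. Olsson, "An unbiased approach to low rank recovery," arXiv:1909.13363.

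[8] Y. Chen, M. Yamagishi, and I. Yamada, "A unified design of generalized Moreau enhancement matrix for sparsity aware LiGME models," *IEICE Trans. Fundamentals*, vol. E106-A, 2023.

[9] X. Liu, A. J. Molstad, and E. C. Chi, "A convex-nonconvex strategy for grouped variable selection," arXiv:2111.15075.

[10] S. Oymak and B. Hassibi, "New null space results and recovery thresholds for matrix rank minimization," arXiv:1011.6326.

[11] E. J. Candès and Y. Plan, "Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[12] D. B. Shapiro, *Compositions of Quadratic Forms*. De Gruyter, 2000.

[13] P. Hrubeš, "A subquadratic upper bound on sum-of-squares composition formulas," in *Proc. 39th Computational Complexity Conference*, 2024.

[14] G. A. Watson, "Characterization of the subdifferential of some matrix norms," *Linear Algebra Appl.*, vol. 170, 1992.

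[15] A. H. Al-Shabili, Y. Feng, and I. Selesnick, "Sharpening sparse regularizers via smoothing," *IEEE Open J. Signal Process.*, vol. 2, 2021.

[16] G. Pataki, "On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues," *Math. Oper. Res.*, vol. 23, 1998.

[17] L. Mirsky, "Symmetric gauge functions and unitarily invariant norms," *Quart. J. Math.*, vol. 11, 1960.

[18] S. M. Robinson, "An application of error bounds for convex programming in a linear space," *SIAM J. Control*, vol. 13, 1975.

[19] D. Azagra and C. Mudarra, "An extension theorem for convex functions of class $C^{1,1}$ on Hilbert spaces," *J. Math. Anal. Appl.*, vol. 446, 2017.
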